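\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\ \rule{2mm}{3mm}\medskip}

\begin{document}

\title{\textbf{Monotone Convergence and Exact Error Bounds for Block URV Refinement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu proved that Stewart's URV refinement converges monotonically to the smallest singular value of a nonsingular triangular matrix when a corresponding right singular vector has a nonzero last entry, and to the singular vectors when that value is also simple. We treat every nonsingular block triangular matrix and every block size, in exact arithmetic. The limits need not be the smallest singular values. We show that the tangents of the angles to the limiting singular subspaces nevertheless contract at every step, in every unitarily invariant norm, at least as fast as their exact asymptotic rate. We then find the exact worst case, after any number of steps, of the logarithmic distances of the computed singular values from their limits, in terms of all the initial angles. Finally, we give the best relative error bound that depends only on the step number and on the ratio $\rho$ of Mathias and Stewart. It holds for every $\rho$, and it tends to zero exactly when $\rho\le1$.
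\end{abstract}

\noindent\textbf{1. Introduction.}
\medskip

URV refinement was introduced by Stewart \cite{Stew} as part of an algorithm for subspace tracking, and was analyzed in block form by Mathias and Stewart \cite{MaSt}. It starts from a real nonsingular matrix
\begin{equation}\label{start}
R=R^{(0)}=\begin{bmatrix}S^{(0)}&H^{(0)}\\0&E^{(0)}\end{bmatrix}
\end{equation}
of order $n=k+p$, whose diagonal blocks have orders $k\ge1$ and $p\ge1$. For $j\ge1$, orthogonal matrices $Q^{(2j-1)}$ and $Q^{(2j)}$ are chosen so that
\begin{align}
R^{(2j-1)}&=R^{(2j-2)}[Q^{(2j-1)}]^T=\begin{bmatrix}S^{(2j-1)}&0\\H^{(2j-1)}&E^{(2j-1)}\end{bmatrix},\label{odd}\\
R^{(2j)}&=Q^{(2j)}R^{(2j-1)}=\begin{bmatrix}S^{(2j)}&H^{(2j)}\\0&E^{(2j)}\end{bmatrix}.\label{even}
\end{align}
We count each of (\ref{odd}) and (\ref{even}) as one step. Stewart's original iteration has $p=1$. Throughout, $\|\cdot\|$ is the 2-norm, and $R=U\Sigma V^T$ is a singular value decomposition with $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n>0$.

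Mathias and Stewart showed that the singular values of $E^{(l)}$ tend to the $p$ smallest ones of $R$ if
\[
\rho=\|E^{(0)}\|/\sigma_{\min}(S^{(0)})
\]
is less than one. Chandrasekaran and Ipsen \cite{ChIp} related the refinement to a QR algorithm for singular values, for which they proved monotone convergence results. For $p=1$, Wu \cite{Wu} weakened the assumption $\rho<1$. His theorem is the one we improve.

\begin{theorem}[Wu]\label{wu}
Let $R$ be nonsingular and upper triangular, let $p=1$, and keep the scalars $E^{(l)}$ positive. If $v_{nn}\ne0$, then $E^{(l)}$ tends monotonically to $\sigma_n$. If also $\sigma_{n-1}>\sigma_n$, the inner products of the last rows of the accumulated right and left transformations with the last columns of $V$ and $U$ tend monotonically to $\pm1$. The first of these inner products can tend to $1$ only if $v_{nn}\ne0$.
\end{theorem}

Wu left open whether $v_{nn}\neq0$ is necessary for $E^{(l)}\to\sigma_n$.

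The refinement is a form of subspace iteration, so the theory of that method also applies to it. Gu \cite{Gu} bounds the errors in the singular values, Saibaba \cite{Sai} bounds the individual principal angles, and Zhou, Argentati, Knyazev and Neymeyr \cite{ZAKN} give majorization bounds for angles and Ritz values. Zhao \cite{Zhao} obtains entrywise asymptotics. These results assume a starting subspace that is not deficient, which is the block form of $v_{nn}\ne0$, and their rates come from gaps in the spectrum. Without a gap, the worst case of the power method for one vector was found by O'Leary, Stewart and Vandergraft \cite{OSV}, and Halko, Martinsson and Tropp \cite{HMT} gave a block bound in terms of the largest initial angle. For a deficient start, the limit is described by the classical analysis of disordered eigenvalues \cite[Ch.~8]{Wil}, \cite{PaPo}, which is asymptotic in nature.

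Monotonicity is a delicate matter for a deficient start. Take $k=p=2$ and $\Sigma=\diag(16,8,2,1)$. Let $V$ be orthogonal, with its last two rows spanning the same plane as
\[
(16,0,2,1),\qquad(2,1,0,0),
\]
and let $R$ be the triangular factor in a QR factorization of $\Sigma V^T$. By Lemmas \ref{iter} and \ref{normal} below, the singular values of $E^{(l)}$ tend to $1$ and $8$. In the first step, the tangents of the two angles to the limiting subspace change from $\sqrt{68}\pm8$ to $(\sqrt5\pm1)/2$. The smaller one thus grows, from about $0.25$ to about $0.62$.

Theorem \ref{main} shows that the product of the $m$ largest tangents always contracts, for each $m$. It also gives the exact worst case of the singular value errors for blocks, after any number of steps, with or without a gap. Theorem \ref{ratio} gives the exact worst case in terms of $\rho$ alone. The closest result to the latter that we know is a bound for two steps due to Feng, Xiao and Gu \cite{FXG}, with which we compare it at the end of Section 2.

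\bigskip
\noindent\textbf{2. Convergence Analysis.}
\medskip

Let $e_1^{(l)}\le\dots\le e_p^{(l)}$ be the singular values of $E^{(l)}$, and $s_1^{(l)}\ge\dots\ge s_k^{(l)}$ those of $S^{(l)}$. Put $G^{(-1)}=G^{(0)}=I$ and $G^{(l)}=Q^{(l)}G^{(l-2)}$. For $l\ge0$, let $\G_l$ be the span of the last $p$ rows of $G^{(l-1)}$, written as columns. It approximates a right singular subspace for even $l$ and a left one for odd $l$. Accordingly we set
\[
\X_l=V^T\G_l\quad(l\text{ even}),\qquad \X_l=U^T\G_l\quad(l\text{ odd}).
\]

The role of $v_{nn}$ is taken by the matrix $V_2$ of the last $p$ rows of $V$, whose row space is $\X_0$. Let $N(\sigma)$ be the rank of the set of columns of $V_2$ whose indices $j$ satisfy $\sigma_j\le\sigma$, and put
\[
\tau_i=\min\{\sigma: N(\sigma)\ge i\},\qquad i=1,\dots,p.
\]
Removing $\tau_1\le\dots\le\tau_p$ from the list $\sigma_1,\dots,\sigma_n$ leaves numbers $\omega_1\ge\dots\ge\omega_k$. Next, form the products $\prod_{j\in J}\sigma_j$, where $J$ runs over the index sets of $p$ independent columns of $V_2$. If $\pi_1<\pi_2$ are the two smallest distinct values, put $\gamma=\pi_1/\pi_2$. If only one value occurs, put $\gamma=0$. In either case $\gamma<1$. Finally, for $t,y\ge0$ and $0<g\le1$, define
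\[
\phi_l(t,y)=\left(\frac{1+t^2y^{2l}}{1+t^2y^{2l+2}}\right)^{1/2},\qquad
\Phi_l(t,g)=\max_{0\le y\le g}\phi_l(t,y),
\]
with $y^0=1$. The function $\Phi_l$ is at least one and is nondecreasing in each argument.

\begin{theorem}\label{main}
For every nonsingular $R$ of the form (\ref{start}), the following hold.
\begin{enumerate}
\item The sequence $e_i^{(l)}$ is nonincreasing with limit $\tau_i$, and $s_i^{(l)}$ is nondecreasing with limit $\omega_i$. In particular, $e_i^{(l)}\to\sigma_{n+1-i}$ if and only if $N(\sigma_{n+1-i})\ge i$.

\item The subspaces $\X_l$ converge to an invariant subspace $\Z$ of $\Sigma$, and all principal angles between $\X_l$ and $\Z$ are less than $\pi/2$. Let $t_1^{(l)}\ge t_2^{(l)}\ge\cdots$ be their tangents, continued by zeros, and put $P_m^{(l)}=t_1^{(l)}\cdots t_m^{(l)}$. For all $m\ge1$ and $l\ge0$,
\begin{equation}\label{contract}
P_m^{(l+1)}\le\gamma^mP_m^{(l)},\qquad \bigl(P_m^{(l+1)}\bigr)^2\le P_m^{(l)}P_m^{(l+2)}.
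\end{equation}
If $\gamma>0$, then $t_1^{(l+1)}/t_1^{(l)}$ is nondecreasing with limit $\gamma$.

\item Let $g=\min(1,\tau_p/\omega_k)$. For every $l\ge0$ and every set $J$ of $m$ indices in the appropriate range,
\begin{equation}\label{major}
\prod_{i\in J}\frac{e_i^{(l)}}{\tau_i}\le\prod_{j=1}^m\Phi_l(t_j^{(0)},g),\qquad
\prod_{i\in J}\frac{\omega_i}{s_i^{(l)}}\le\prod_{j=1}^m\Phi_l(t_j^{(0)},g).
\end{equation}
\end{enumerate}
These statements are sharp in the following sense.
\begin{enumerate}
\item[4.] Fix $k$, $p$, $l\ge1$, $g_0\in(0,1]$ and $t_1\ge\dots\ge t_{\min(k,p)}\ge0$. For either inequality in (\ref{major}), there is an upper triangular $R$ with $t_j^{(0)}=t_j$ and $g\le g_0$ for which, for every $m$, the maximum of the left side over $J$ equals $\prod_{j\le m}\Phi_l(t_j^{(0)},g_0)$.

Moreover, every sequence $a_0>\dots>a_L>0$, $L\ge1$, with nondecreasing ratios $a_j/a_{j-1}$ occurs as $t_1^{(0)},\dots,t_1^{(L)}$ for some $R$ with $k=p=L$.
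\end{enumerate}
\end{theorem}

By the standard properties of majorization \cite[Chs.~II and IV]{Bha}, parts 2 and 3 give, for every symmetric gauge function $\Psi$,
\[
\Psi\bigl(t^{(l+1)}\bigr)\le\gamma\,\Psi\bigl(t^{(l)}\bigr),\qquad
\Psi\Bigl(\bigl(\log(e_i^{(l)}/\tau_i)\bigr)_i\Bigr)\le\Psi\Bigl(\bigl(\log\Phi_l(t_i^{(0)},g)\bigr)_i\Bigr).
\]
By part 4, one matrix attains the second bound for all $\Psi$ at once.

Part 1 is in essence classical, and so are the first two lemmas on which the proof rests; see \cite{ChIp,PaPo,Wil}. We prove them in a form that allows repeated singular values. For a positive diagonal matrix $D$ and a subspace $\X$, write
\[
\lambda_i^{(l)}(D,\X)=\min_{\substack{\mathcal Y\subset\X\\ \dim\mathcal Y=i}}\ \max_{0\ne x\in\mathcal Y}\frac{\|D^lx\|}{\|D^{l+1}x\|}.
\]
This is nonincreasing in $l$, because $\|D^{l+1}x\|^2\le\|D^lx\|\,\|D^{l+2}x\|$.

\begin{lemma}\label{iter}
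We have $\X_l=\Sigma^{-l}\X_0$ and $\X_l^\perp=\Sigma^l\X_0^\perp$. The singular values of $E^{(l)}$ and $S^{(l)}$ are those of the restrictions of $\Sigma$ to $\X_{l+1}$ and $\X_l^\perp$, respectively. Hence
\[
e_i^{(l)}=\lambda_i^{(l)}(\Sigma^{-1},\X_0),\qquad 1/s_i^{(l)}=\lambda_i^{(l)}(\Sigma,\X_0^\perp).
\]
\end{lemma}
\pf The transpose of $R^{(2j)}=G^{(2j)}R[G^{(2j-1)}]^T$ maps $\G_0$ onto itself and acts there as $[E^{(2j)}]^T$. So $R^T$ maps $\G_{2j+1}$ onto $\G_{2j}$ with the singular values of $E^{(2j)}$. In the same way, $R^{(2j+1)}=G^{(2j)}R[G^{(2j+1)}]^T$ shows that $R$ maps $\G_{2j+2}$ onto $\G_{2j+1}$ with the singular values of $E^{(2j+1)}$. In both cases $\Sigma$ maps $\X_{l+1}$ onto $\X_l$ with the singular values of $E^{(l)}$. The statements on $S^{(l)}$ follow likewise from the action of $R^{(2j)}$ and $[R^{(2j+1)}]^T$ on $\G_0^\perp$. The last formulas are the minimax principle.\done

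\begin{lemma}\label{normal}
Put $\Gamma=\diag(\tau_1,\dots,\tau_p)$ and $\Omega=\diag(\omega_1,\dots,\omega_k)$. There is an orthonormal basis in which $\Sigma=\diag(\Gamma,\Omega)$ and
\[
\X_l=\operatorname{range}\begin{bmatrix}I\\T_l\end{bmatrix},\qquad
\X_l^\perp=\operatorname{range}\begin{bmatrix}-T_l^T\\I\end{bmatrix},\qquad T_l=\Omega^{-l}T\Gamma^l,
\]
for a $k\times p$ matrix $T$. Moreover $\gamma=\max\{\tau_i/\omega_j:T_{ji}\ne0\}$, where an empty maximum is zero.
\end{lemma}
\pf Let $\Pi_1,\Pi_2,\dots$ be the eigenprojectors of $\Sigma$, in increasing order of the distinct eigenvalues. Put
\[
\mathcal F_a=\{x\in\X_0:\Pi_bx=0\text{ for }b<a\},\qquad \Z_a=\Pi_a\mathcal F_a,\qquad \Z=\textstyle\bigoplus_a\Z_a.
\]
Then $\dim\Z_a=\dim\mathcal F_a-\dim\mathcal F_{a+1}$, which is the jump of $N$ at the $a$th eigenvalue. Thus $\dim\Z=p$, and $\Sigma$ has eigenvalues $\tau_i$ on $\Z$ and $\omega_j$ on $\Z^\perp$. Choose orthonormal eigenvectors in these two spaces.

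Let $0\ne x\in\X_0$, let $z$ be its orthogonal projection on $\Z$, and let $a$ be the least index with $\Pi_ax\ne0$. Since $\Pi_ax\in\Z_a$, we have $\Pi_az=\Pi_ax\ne0$. The projection is therefore injective on $\X_0$, so $\X_0$ is the graph of a map $T:\Z\to\Z^\perp$. If $z\in\Z_c$, the same equality forces $a=c$, and then $\Pi_b(x-z)=0$ for all $b\le c$. Hence $T_{ji}\ne0$ implies $\tau_i<\omega_j$. Lemma \ref{iter} now gives the formulas for $\X_l$ and $\X_l^\perp$.

By the Cauchy--Binet formula,
\[
\sum_{|J|=p}(\det V_{2,J})^2\prod_{j\in J}\sigma_j^{-2l}=\det(V_2\Sigma^{-2l}V_2^T)=c\,(\det\Gamma)^{-2l}\det(I+T_l^TT_l),
\]
where $V_{2,J}$ consists of the columns indexed by $J$, and $c>0$ does not depend on $l$. If $T=0$, only one exponential occurs and $\gamma=0$. Otherwise let $\gamma'<1$ be the maximum in the statement. Then $\det(I+T_l^TT_l)=1+(c'+o(1))(\gamma')^{2l}$ with $c'>0$. Comparing the two leading exponentials gives $\pi_1=\det\Gamma$ and $\pi_1/\pi_2=\gamma'$.\done

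In the next two lemmas, $D_1$ and $D_2$ are positive diagonal matrices, and $Z$ and $Y$ are complex matrices with $m$ columns and with as many rows as $D_1$ and $D_2$, respectively. We assume that $Z$ has rank $m$, and denote the rank of $Y$ by $q$. For real $u$, put
\[
v(u)=\det(Z^*D_1^{2u}Z)^{1/2},\qquad C(u)=D_2^uY(Z^*D_1^{2u}Z)^{-1/2},
\]
and let $\delta_1(u)\ge\dots\ge\delta_q(u)$ be the nonzero singular values of $C(u)$. For $Z=I$ the following lemma is a familiar inequality of Heinz type (compare \cite[Ch.~IX]{Bha}), and complex interpolation is a standard way to prove such inequalities. We need it for general $Z$.

\begin{lemma}\label{convex}
For $0\le j\le q$, the logarithm of $w_j(u)=v(u)\delta_1(u)\cdots\delta_j(u)$ is convex in $u$.
\end{lemma}
\pf For complex matrices $A$ and $B$ with $m-j$ and $j$ orthonormal columns, respectively, define
\[
F_{A,B}(\zeta)=\det\begin{bmatrix}A^*D_1^\zeta Z\\B^*D_2^\zeta Y\end{bmatrix}.
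\]
We claim that $w_j(u)=\max_{A,B}|F_{A,B}(u)|$. The matrix $Q=D_1^uZ(Z^*D_1^{2u}Z)^{-1/2}$ has orthonormal columns, and
\[
F_{A,B}(u)=v(u)\det\begin{bmatrix}A^*Q\\B^*C(u)\end{bmatrix}.
\]
By Fischer's inequality, the modulus of the last determinant is at most the product of the singular values of $A^*Q$ and of $B^*C(u)$. This is at most $\delta_1(u)\cdots\delta_j(u)$. Equality holds when $B$ consists of the first $j$ left singular vectors of $C(u)$, and $A$ is $Q$ times the matrix of its last $m-j$ right singular vectors. This proves the claim.

Imaginary powers of $D_1$ and $D_2$ are unitary and can be absorbed into $A$ and $B$. Hence $|F_{A,B}(\zeta)|\le w_j(\operatorname{Re}\zeta)$, and the entire function $F_{A,B}$ is bounded on vertical strips. Given $u=(1-\vartheta)u_0+\vartheta u_1$ with $0<\vartheta<1$, choose $A$ and $B$ optimal at $u$. Hadamard's three lines theorem gives $w_j(u)\le w_j(u_0)^{1-\vartheta}w_j(u_1)^\vartheta$.\done

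\begin{lemma}\label{volume}
Let $l\ge0$. Put $\Delta(u)=\det(Z^*D_1^{2u}Z+Y^*D_2^{2u}Y)^{1/2}$ and $y_j=(\delta_j(l+1)/\delta_j(0))^{1/(l+1)}$. Then
\[
\frac{\Delta(l)}{\Delta(l+1)}\le\left(\frac{v(0)}{v(l+1)}\right)^{1/(l+1)}\prod_{j=1}^q\phi_l(\delta_j(0),y_j).
\]
\end{lemma}
\pf The function $\psi(a)=\frac12\log(1+\exp 2a)$ is convex, with $0<\psi'<1$, and
\begin{equation}\label{logvol}
\log\Delta(u)=\log v(u)+\sum_{j=1}^q\psi(\log\delta_j(u)).
\end{equation}
Put $a_0=\log v(l)$ and $a_j=\log\delta_j(l)$ for $j\ge1$, and put
\[
b_0=\frac{\log v(0)+l\log v(l+1)}{l+1},\qquad
b_j=\frac{\log\delta_j(0)+l\log\delta_j(l+1)}{l+1}.
\]
Lemma \ref{convex} says that $\sum_{i=0}^j(b_i-a_i)\ge0$ for $0\le j\le q$. The weights $c_0=1$ and $c_j=\psi'(a_j)$ satisfy $c_0\ge c_1\ge\dots\ge c_q>0$. Convexity of $\psi$ and summation by parts therefore give
\[
b_0+\sum_{j=1}^q\psi(b_j)-\log\Delta(l)\ge\sum_{j=0}^qc_j(b_j-a_j)\ge0.
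\]
For $j\ge1$ we have $\exp b_j=\delta_j(0)y_j^l$ and $\delta_j(l+1)=\delta_j(0)y_j^{l+1}$. The lemma follows on subtracting (\ref{logvol}) at $u=l+1$ from this upper bound for $\log\Delta(l)$.\done

The last tool is the lemma behind Wielandt's minimax principle.

\begin{lemma}\label{wiel}
Let $1\le i_1<\dots<i_m\le p$. Let $\mathcal V_1\subset\dots\subset\mathcal V_m$ and $\mathcal W_1\supset\dots\supset\mathcal W_m$ be subspaces of $\mathbb C^p$ with $\dim\mathcal V_j=i_j$ and $\dim\mathcal W_j=p-i_j+1$. Then some $m$-dimensional subspace has both a basis $v_1,\dots,v_m$ with $v_j\in\mathcal V_j$ and a basis $w_1,\dots,w_m$ with $w_j\in\mathcal W_j$.
\end{lemma}
\pf This is \cite[Theorem III.3.4]{Bha}.\done

\noindent\textbf{Proof of Theorem \ref{main}.} We work in the basis of Lemma \ref{normal}.

\medskip\noindent Part 1. Monotonicity follows from that of $\lambda_i^{(l)}$ and Lemma \ref{iter}. The entries of $T_l$ are $(\tau_i/\omega_j)^lT_{ji}$, so that
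\begin{equation}\label{decay}
\|T_l\|\le\gamma^l\|T\|_F.
\end{equation}
Hence $\X_l\to\Z$ and $\X_l^\perp\to\Z^\perp$, and Lemma \ref{iter} gives the limits. We always have $\tau_i\ge\sigma_{n+1-i}$, and by the definition of $\tau_i$ equality means $N(\sigma_{n+1-i})\ge i$.

\medskip\noindent Part 2. Since $\X_l$ is the graph of $T_l$ over $\Z$, the angles are less than $\pi/2$ and their tangents are the singular values of $T_l$. If $m>\operatorname{rank}T$, all $P_m^{(l)}$ vanish. Otherwise apply Lemma \ref{convex} with $D_1=\Gamma^{-1}$, $D_2=\Omega^{-1}$, $Z=I$ and $Y=T$. Here $C(l)=T_l$ and $\log v$ is linear, so the second inequality in (\ref{contract}) holds.

The ratios $P_m^{(l+1)}/P_m^{(l)}$ are thus nondecreasing. If one of them exceeded $\gamma^m$, then $P_m^{(l)}/\gamma^{ml}$ would be unbounded, contrary to (\ref{decay}). This proves the first inequality. If $\gamma>0$, some entry of $T_l$ is a fixed nonzero multiple of $\gamma^l$. So for $m=1$ the limit of the ratios cannot be less than $\gamma$.

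\medskip\noindent Part 3. Put $D_1=\Gamma^{-1}$, $D_2=\Omega^{-1}$ and $M_u=D_1^{2u}+T^TD_2^{2u}T$. By Lemma \ref{iter}, the numbers $(e_i^{(l)})^2$ are the eigenvalues of the definite pencil $M_l-\lambda M_{l+1}$. Let $J=\{i_1<\dots<i_m\}$. Let $\mathcal V_j$ be spanned by the first $i_j$ coordinate vectors, and $\mathcal W_j$ by the eigenvectors of the pencil numbered $i_j,\dots,p$. Let the columns of $Z$ be an orthonormal basis of the subspace given by Lemma \ref{wiel}, and put $Y=TZ$.

The range of $Z$ meets $\mathcal W_j$ in dimension at least $m-j+1$. By the minimax principle, the $j$th smallest eigenvalue of $Z^*M_lZ-\lambda Z^*M_{l+1}Z$ is at least $(e_{i_j}^{(l)})^2$. Hence
\[
\prod_{i\in J}e_i^{(l)}\le\Delta(l)/\Delta(l+1).
\]
The range of $Z$ also meets $\mathcal V_j$ in dimension at least $j$. So the $j$th largest singular value of $D_1^{l+1}Z$ is at least $\tau_{i_j}^{-(l+1)}$. As $v(0)=1$, it follows that
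\[
\bigl(v(0)/v(l+1)\bigr)^{1/(l+1)}\le\prod_{i\in J}\tau_i.
\]
Lemma \ref{volume} now yields
\begin{equation}\label{almost}
\prod_{i\in J}\frac{e_i^{(l)}}{\tau_i}\le\prod_{j=1}^q\phi_l(\delta_j(0),y_j),\qquad q\le m.
\end{equation}
Since $C(0)=TZ$, we have $\delta_j(0)\le t_j^{(0)}$. The definition of $C(l+1)$ gives
\[
\delta_j(l+1)\le\bigl(\|D_2\|\,\|D_1^{-1}\|\bigr)^{l+1}\delta_j(0),
\]
so $y_j\le\tau_p/\omega_k$. If $y_j\le1$, then $y_j\le g$, and the $j$th factor in (\ref{almost}) is at most $\Phi_l(t_j^{(0)},g)$. If $y_j>1$, that factor is at most one. Since $\Phi_l\ge1$, the first inequality in (\ref{major}) follows.

For the second, repeat the argument with $D_1=\Omega$, $D_2=\Gamma$ and $-T^T$ in place of $T$. This replaces $e_i^{(l)}$ by $1/s_i^{(l)}$ and $\tau_i$ by $1/\omega_i$. It changes neither the tangents nor $\|D_2\|\,\|D_1^{-1}\|$.

\medskip\noindent Part 4. Every pair $(\Sigma,\X_0)$ arises from an upper triangular matrix, by the construction used in the example of Section 1. Take $\Gamma=I$ and $\Omega=\diag(1/y_j)$ with $0<y_j<1$, disregarding the order of the entries. Let $T$ be the rectangular diagonal matrix with entries $t_j$. The nonzero tangents at step $l$ are then the nonzero numbers among $t_jy_j^l$. Apart from order and entries equal to one, the ratios $e_i^{(l)}/\tau_i$ are the numbers $\phi_l(t_j,y_j)$.

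If $t_j>0$, let $y_j$ maximize $\phi_l(t_j,\cdot)$ on $[0,g_0]$. This point lies in $(0,1)$, because $\phi_l(t_j,\cdot)$ equals one at $0$ and $1$ and is larger in between. Let the remaining $y_j$ equal $g_0/2$. Then $g\le g_0$, and the ratios are $\Phi_l(t_j,g_0)$, as required. For the second inequality take $\Omega=I$ and $\Gamma=\diag(y_j)$ instead.

For the last assertion, use the same construction with $y_j=a_j/a_{j-1}$ and $t_j=a_jy_j^{-j}$, $1\le j\le L$. The $y_j$ are nondecreasing, so $t_jy_j^l\le a_l$ for $0\le l\le L$, with equality at $l=j-1$ and $l=j$. Hence $\max_jt_jy_j^l=a_l$.\done

\noindent\textbf{Note.} For $p=1$, parts 1 and 2 contain Theorem \ref{wu}, apart from the signs fixed by its normalization. They also answer Wu's question: $|E^{(l)}|\to\sigma_n$ if and only if some right singular vector for $\sigma_n$ has a nonzero last entry. Thus $v_{nn}\ne0$ is necessary when $\sigma_n$ is simple.

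We have $\Phi_l(t,g)\le(1+t^2g^{2l})^{1/2}$ and, by H\"older's inequality, $\Phi_l(t,g)\le(1+t^2)^{1/(2l+2)}$. These two estimates have the form of the bounds in \cite{Gu} and \cite{HMT}. The exact value without a gap is also easy to obtain. For $l\ge1$, the number $\kappa=\Phi_l(t,1)^2$ satisfies $\max_{0\le x\le1}t^2x^l(1-\kappa x)=\kappa-1$, that is,
\[
(\kappa-1)\kappa^l=t^2\,l^l/(l+1)^{l+1}.
\]
This is the scalar extremal problem of \cite{OSV}. Parts 3 and 4 say that the worst case for a block splits into one such problem for each principal angle.

\medskip
The initial angles are usually unknown, whereas $\rho$ is determined by the diagonal blocks of $R$. We now find what $\rho$ alone guarantees. For $0<y<\min(\rho,1/\rho)$ and $l\ge1$, put
\[
c_\rho(y)=\left(\frac{\rho-y}{y(1-\rho y)}\right)^{1/2},\qquad
K_l(\rho)=\sup_{0<y<\min(\rho,1/\rho)}\phi_l(c_\rho(y),y).
\]
Then $1<K_l(\rho)<\infty$. Also $K_l(\rho)\ge\rho$, as one sees for $\rho>1$ by letting $y\to1/\rho$.

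\begin{lemma}\label{scalar}
Let $0<\xi,\eta<1$ and $l\ge1$. Put $\rho=\xi/\eta$ and $\mu=K_l(\rho)^{-2}$, and suppose that $\eta^2\le\mu$. Define
\[
f(x)=\frac{x^l(\mu-x)}{1-\mu},\qquad f_1(x)=\frac{\eta^2-x}{1-\eta^2},\qquad f_2(x)=\frac{(1-\xi^2)x}{\xi^2-x}.
\]
Then there is $\nu\in[0,1]$ such that $f\le\nu f_1+(1-\nu)f_2$ on $(0,\xi^2)\cup[1,\infty)$.
\end{lemma}
\pf For $x\ge1$ any $\nu$ will do, since
\[
f(x)\le-1-\frac{x-1}{1-\mu}\le f_1(x)\le-1\le f_2(x).
\]
Write $y=\sqrt x$, and put $f_0(x)=y(1-\rho y)/(\rho-y)$ for $0\le y<\rho$. The inequality $\phi_l(c_\rho(y),y)^2\le1/\mu$ rearranges to
\begin{equation}\label{ff0}
f(x)\le f_0(x),\qquad 0<y<\min(\rho,1/\rho).
\end{equation}
Note that $\xi<\rho$. For $0<y<\xi$, clearing denominators verifies the identity
\begin{equation}\label{ident}
f_1+f_2-2f_0=\frac{(y-\xi\eta)^2(1-y^2)(\xi+\eta y)}{(1-\eta^2)(\xi^2-y^2)(\xi-\eta y)}\ge0.
\end{equation}
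If $\rho\le1$, then (\ref{ff0}) and (\ref{ident}) prove the lemma with $\nu=1/2$.

Let $\rho>1$. Then $\mu\le\rho^{-2}$, so $f\le f_0$ on $[0,\mu)$. The expansion
\[
f_0(x)=\frac{x^{1/2}}{\rho}-(\rho^2-1)\sum_{j\ge2}\frac{x^{j/2}}{\rho^{j}}
\]
shows that $f_0$ is concave on $[0,1]$. Put $x_1=(l-1)\mu/l$. Let $\hat f$ equal $f$ on $[x_1,\infty)$ and be linear on $[0,x_1]$, with $\hat f(0)=0$. The function $f$ is concave on $[x_1,\infty)$, and the polynomial $f(x)/x$ takes its maximum over $[0,\infty)$ at $x_1$. Hence $\hat f$ is concave and $\hat f\ge f$. The concavity of $f_0$ gives $\hat f\le f_0$ on $[0,\mu)$.

For $\mu\le x<\xi^2$ we have $\hat f(x)\le0<f_2(x)$. Together with (\ref{ident}), this shows that the convex functions $f_1-\hat f$ and $f_2-\hat f$ are nowhere both negative on $(0,\xi^2)$. So the open convex set
\[
\{(a,b):a>f_1(x)-\hat f(x),\ b>f_2(x)-\hat f(x)\text{ for some }x\in(0,\xi^2)\}
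\]
omits the origin, and some linear form is positive on it. The coefficients of this form are nonnegative, because $a$ and $b$ may be increased freely. Normalizing them to $(\nu,1-\nu)$ gives $\nu f_1+(1-\nu)f_2\ge\hat f\ge f$.\done

\begin{lemma}\label{abstract}
Let $D=\diag(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>0$, and let $\xi,\eta>0$. Suppose that $\|Dx\|\ge\eta\|x\|$ for $x\in\X$, and that $\|D^{-1}w\|>\|w\|/\xi$ for $0\ne w\in\X^\perp$. Then, for $l\ge1$ and $i\le\dim\X$,
\[
\lambda_i^{(l)}(D,\X)\le K_l(\xi/\eta)/d_i.
\]
\end{lemma}
\pf Scale $D$, $\xi$ and $\eta$ so that $d_i=1$, and write $K=K_l(\xi/\eta)$. Since $\lambda_i^{(l)}\le\lambda_i^{(0)}\le1/\eta$, we may assume $\eta K<1$. Then $\eta<1$ and $\xi\le\eta K<1$, so Lemma \ref{scalar} applies.

The matrix $C=\xi^{-2}I-D^{-2}$ is negative definite on $\X^\perp$. It is positive definite on the span $\mathcal P$ of the first $q$ coordinate vectors, where $q\ge i$ is the number of $d_j$ that exceed $\xi$. For $0\ne z_0\in\mathcal P$, let $z$ maximize $z^TCz$ over $z_0+\X^\perp$. The maximizer is unique and linear in $z_0$, and it satisfies
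\[
x:=Cz\in\X,\qquad z^TCz\ge z_0^TCz_0>0.
\]
The map $z_0\mapsto x$ is therefore injective. Its range contains an $i$-dimensional subspace $\mathcal Y$ on which $x_j=0$ for $i<j\le q$. Also $x_j=0$ whenever $d_j=\xi$, since then $C_{jj}=0$.

Thus every $x\in\mathcal Y$ is supported on the indices $j$ with $d_j^2\in(0,\xi^2)\cup[1,\infty)$. Summing over these indices, we get
\[
\sum x_j^2f_1(d_j^2)=\frac{\eta^2\|x\|^2-\|Dx\|^2}{1-\eta^2}\le0,\qquad
\sum x_j^2f_2(d_j^2)=-\frac{1-\xi^2}{\xi^2}\,z^TCz\le0.
\]
Lemma \ref{scalar} gives $\sum x_j^2f(d_j^2)\le0$. This says that $\|D^lx\|\le K\|D^{l+1}x\|$ on $\mathcal Y$.\done

\begin{theorem}\label{ratio}
Let $R$ be nonsingular and of the form (\ref{start}), and let $l\ge1$. For every value of $\rho$ and all $i$,
\begin{equation}\label{values}
1\le\frac{e_i^{(l)}}{\sigma_{n+1-i}}\le K_l(\rho),\qquad 1\le\frac{\sigma_i}{s_i^{(l)}}\le K_l(\rho).
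\end{equation}
If $\rho<1$, then $\Z$ belongs to the $p$ smallest singular values, and
\begin{equation}\label{vectors}
t_1^{(l)}\le\sup_{0<y<\rho}y^lc_\rho(y).
\end{equation}
For any fixed $k$, $p$, $l$ and admissible $\rho$, none of these three upper bounds can be replaced by a smaller constant.
\end{theorem}
\pf The lower bounds follow from part 1 of Theorem \ref{main}. Put $\alpha=\sigma_{\min}(S^{(0)})$ and $\beta=\|E^{(0)}\|$. Lemma \ref{iter} with $l=0$ gives
\begin{equation}\label{two}
\|\Sigma^{-1}x\|\ge\|x\|/\beta\quad(x\in\X_0),\qquad \|\Sigma w\|\ge\alpha\|w\|\quad(w\in\X_0^\perp).
\end{equation}
Keep $\alpha$ and $\beta$ fixed and replace $S^{(0)}$ by $(1+\epsilon)S^{(0)}$, so that the second inequality becomes strict. Lemma \ref{abstract} applies to $(\Sigma^{-1},\X_0)$, with the coordinates reversed, $\eta=1/\beta$ and $\xi=1/\alpha$. It gives the first upper bound in (\ref{values}) for the perturbed matrix. For the second, replace $E^{(0)}$ by $(1-\epsilon)E^{(0)}$ instead, and apply the lemma to $(\Sigma,\X_0^\perp)$ with $\eta=\alpha$ and $\xi=\beta$. By Lemma \ref{iter}, the squares of $e_i^{(l)}$ and $s_i^{(l)}$ are eigenvalues of definite pencils formed from diagonal blocks of powers of $R^TR$. They are therefore continuous in $R$, and we may let $\epsilon\to0$.

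Now let $\rho<1$. Then $\tau_p\le\beta<\alpha\le\omega_k$, so the $\tau_i$ are the $p$ smallest singular values. Choose $\beta<b<a<\alpha$, and put
\begin{align*}
A_0&=(b^{-2}I-\Omega^{-2})^{1/2},&B_0&=(\Gamma^{-2}-b^{-2}I)^{-1/2},\\
A_1&=(\Omega^2-a^2I)^{-1/2},&B_1&=(a^2I-\Gamma^2)^{1/2}.
\end{align*}
The inequalities (\ref{two}) remain true with $b,a$ in place of $\beta,\alpha$. In the basis of Lemma \ref{normal} they then read $\|A_0TB_0\|\le1$ and $\|A_1TB_1\|\le1$. Lemma \ref{convex}, with $Z=I$, $Y=A_0TB_0$, $D_1=B_0B_1^{-1}$ and $D_2=A_1A_0^{-1}$, gives $\|ATB\|\le1$ for $A=(A_0A_1)^{1/2}$ and $B=(B_0B_1)^{1/2}$. Hence $\|T_l\|\le\|\Omega^{-l}A^{-1}\|\,\|B^{-1}\Gamma^l\|$.

Let these two norms be attained at the diagonal entries $\omega$ of $\Omega$ and $\tau$ of $\Gamma$, and put $y=\tau/\omega\le\rho$. Then
\[
\|T_l\|^4\le y^{4l-2}\,\frac{(\omega^2-a^2)(b^2-\tau^2)}{(\omega^2-b^2)(a^2-\tau^2)}
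=y^{4l-2}\,\frac{(\omega b-a\tau)^2-(\omega\tau-ab)^2}{(\omega a-b\tau)^2-(\omega\tau-ab)^2}.
\]
Since $0<\omega b-a\tau<\omega a-b\tau$, deleting the common subtracted term does not decrease the fraction. Therefore
\[
\|T_l\|^2\le\max_{0\le y\le\rho}y^{2l-1}\frac{b/a-y}{1-yb/a},
\]
and (\ref{vectors}) follows as $b/a\to\rho$.

For sharpness, consider
\[
R_h=\begin{bmatrix}1&h\\0&\rho\end{bmatrix},\qquad h>0.
\]
Here $\sigma_1\sigma_2=\rho$, and $y=\sigma_2/\sigma_1$ satisfies $y+1/y=(1+\rho^2+h^2)/\rho$. So $y$ takes every value in $(0,\min(\rho,1/\rho))$. As $R_h^TR_h$ is not diagonal, $v_{22}\ne0$. With $t=t_1^{(0)}$, Lemmas \ref{iter} and \ref{normal} give
\[
t_1^{(l)}=ty^l,\qquad e_1^{(l)}/\sigma_2=\sigma_1/s_1^{(l)}=\phi_l(t,y).
\]
At $l=0$ the last relation reads $\rho/y=(1+t^2)/(1+t^2y^2)$, whence $t=c_\rho(y)$. All three bounds are thus approached as $h$ varies. For general $k$ and $p$, use $\diag(\sigma_1I_{k-1},R_h,\sigma_2I_{p-1})$, which has the same $\rho$.\done

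\begin{corollary}\label{cor}
If $\rho\le1$ and $l\ge1$, all the ratios in (\ref{values}) are at most $1+\rho^{2l}/(4l)$, whatever the order of $R$ and the size of $H^{(0)}$.
\end{corollary}
\pf For $0<y<\rho\le1$ we have $(1-y^2)/(1-\rho y)\le2$. Hence
\[
\phi_l(c_\rho(y),y)^2-1\le2(\rho-y)y^{2l-1}\le\frac{\rho^{2l}}{l}\Bigl(1-\frac1{2l}\Bigr)^{2l-1}\le\frac{\rho^{2l}}{2l},
\]
and the claim follows from $\sqrt{1+x}\le1+x/2$.\done

\noindent\textbf{Remark.} For one step, $\phi_1(c_\rho(y),y)^2=1/(1-\rho y+y^2)$. Therefore
\[
K_1(\rho)=(1-\rho^2/4)^{-1/2}\quad(\rho\le\sqrt2),\qquad K_1(\rho)=\rho\quad(\rho\ge\sqrt2).
\]
For two steps, the inequality of Feng, Xiao and Gu \cite[Theorem 3.1]{FXG} reads $\sigma_i^4\le(s_i^{(2)})^4+2\|E^{(0)}\|^4$ in our notation. In terms of $\rho$ it gives $\sigma_i/s_i^{(2)}\le(1+2\rho^4)^{1/4}$. At $\rho=1$ this is about $1.316$, while the exact worst case is $K_2(1)\approx1.073$. Bounds that use further information, such as those of \cite{MaSt} that involve $\|H^{(0)}\|$, can be smaller than $K_l(\rho)$ for particular matrices.

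\bigskip
\noindent\textbf{3. Conclusions}
\medskip

Block URV refinement converges for every nonsingular block triangular matrix, and the last $p$ rows of $V$ decide which singular values it finds. A single angle to the limiting subspace may grow, but the products of the largest tangents contract from the first step on. The worst case of the singular value errors, measured from their limits, splits into one $2\times2$ problem for each initial angle (Theorem \ref{main}). If only $\rho$ is known, the exact worst-case relative error is $K_l(\rho)-1$ (Theorem \ref{ratio}). By Corollary \ref{cor} and the inequality $K_l(\rho)\ge\rho$, it tends to zero if and only if $\rho\le1$. We have not determined the worst case when $\|H^{(0)}\|/\sigma_{\min}(S^{(0)})$ is prescribed together with $\rho$, and we have not considered rounding errors.

\begin{thebibliography}{99}

\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

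\bibitem{ChIp} S. Chandrasekaran and I. C. F. Ipsen, Analysis of a QR algorithm for computing singular values, \emph{SIAM J. Matrix Anal. Appl.} 16 (1995), 520--535.

\bibitem{FXG} Y. Feng, J. Xiao and M. Gu, Low-rank matrix approximations with flip-flop spectrum-revealing QR factorization, arXiv:1803.01982.

\bibitem{Gu} M. Gu, Subspace iteration randomization and singular value problems, \emph{SIAM J. Sci. Comput.} 37 (2015), A1139--A1173.

\bibitem{HMT} N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, \emph{SIAM Rev.} 53 (2011), 217--288.

\bibitem{MaSt} R. Mathias and G. W. Stewart, A block QR algorithm and the singular value decomposition, \emph{Linear Algebra Appl.} 182 (1993), 91--100.

\bibitem{OSV} D. P. O'Leary, G. W. Stewart and J. S. Vandergraft, Estimating the largest eigenvalue of a positive definite matrix, \emph{Math. Comp.} 33 (1979), 1289--1292.

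\bibitem{PaPo} B. N. Parlett and W. G. Poole, Jr., A geometric theory for the QR, LU and power iterations, \emph{SIAM J. Numer. Anal.} 10 (1973), 389--412.

\bibitem{Sai} A. K. Saibaba, Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms, \emph{SIAM J. Matrix Anal. Appl.} 40 (2019), 23--48.

\bibitem{Stew} G. W. Stewart, An updating algorithm for subspace tracking, \emph{IEEE Trans. Signal Process.} 40 (1992), 1535--1541.

\bibitem{Wil} J. H. Wilkinson, \emph{The Algebraic Eigenvalue Problem}, Clarendon Press, Oxford, 1965.

\bibitem{Wu} L. Wu, A convergence analysis on URV refinement, arXiv:1803.09352.

\bibitem{Zhao} M. Zhao, Element-wise convergence behavior of subspace iteration, arXiv:2609.21540.

\bibitem{ZAKN} M. Zhou, M. E. Argentati, A. V. Knyazev and K. Neymeyr, Sharp majorization-type cluster robust bounds for block filters and eigensolvers, \emph{SIAM J. Matrix Anal. Appl.} 44 (2023).

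\end{thebibliography}

\end{document}
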